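\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for Qsparse-local-SGD\\
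with Synchronous and Asynchronous Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed training saves communication by compressing messages and by
sending them less often. The \emph{Qsparse-local-SGD} algorithm of Basu,
Data, Karakus and Diggavi does both, and still converges at the rate of
uncompressed distributed SGD. We give a short, self-contained proof of
this result. It tracks one vector per worker, the progress that the worker
has computed and not yet delivered, and bounds it by the triangle
inequality. One descent inequality then gives all six convergence theorems
of the original paper, non-convex and strongly convex, synchronous and
asynchronous. The constants are no larger than the original ones, once a
misprint in the strongly convex bound is corrected. In the asynchronous
case, the dependence on the synchronization gap $H$ improves from $H^4$ to
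$H^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed stochastic gradient descent (SGD), $R$ workers with their own
datasets cooperate through a master node to minimize
\[
f(\bx)=\frac1R\sum_{r=1}^R f^{(r)}(\bx),\qquad \bx\in\R^d,
\]
where $f^{(r)}$ is the loss on the data of worker $r$. For large $d$,
sending a full gradient from every worker at every step can cost more than
computing it. There are three common remedies:
\begin{enumerate}
\item \emph{Quantization}, which spends fewer bits on each coordinate.
\item \emph{Sparsification}, which sends a few coordinates and stores the
others for later.
\item \emph{Local computation}, which takes up to $H$ steps between two
messages.
\end{enumerate}
Basu, Data, Karakus and Diggavi \cite{BDKD} combined the three in
\emph{Qsparse-local-SGD}. Their main result is that the combination leaves
the leading term of the convergence rate intact. They state it as six
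theorems: three for workers that communicate simultaneously, and three for
workers that follow different schedules. Their analysis uses ten lemmas and
a recursion lemma adapted from \cite{SCJ}. In this paper we derive all six
theorems from three lemmas of a few lines each, without using any result
from the literature.

\subsection{Related Work}
The closest work is \cite{BDKD} itself. Like it, we compare the algorithm
with a virtual sequence that applies every gradient immediately. This is the
perturbed iterate method of \cite{MPP}, which was applied to error
compensation in \cite{SCJ,KRSJ} and to local SGD in \cite{Sti,YYZ}. From
\cite{Sti} we also take the idea of bounding the spread of the workers by a
second moment. That paper treats asynchronous local SGD as well, without
compression.

The simplest analyses of this kind that we know are two general frameworks.
Stich and Karimireddy \cite{SK} describe delays, compression and local steps
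by an error recursion, of which our \eqref{eq:recursion} is an instance.
Nadiradze et al.\ \cite{NMC} show that it suffices to keep the workers within
$\mathcal{O}(\eta)$ of the virtual sequence in mean square, where $\eta$ is
the learning rate. Our Lemma~\ref{lem:deviation} is a bound of this type.
Both papers estimate the sources of error one at a time (\cite{NMC} remarks
that they can be combined), and both treat convex and non-convex objectives
separately. Neither states the theorems of \cite{BDKD}. Xie et al.\
\cite{XZK} obtain better non-convex constants by changing the algorithm.
Error compensation is studied under other hypotheses in \cite{LL,BTD}, and
together with local steps and asynchrony, for non-convex objectives, in
\cite{YHW}. We claim our asynchronous improvement only relative to
\cite{BDKD}.

Our remaining tools are also known. Unsquared recursions for the compression
error appear, for example, in \cite{CSHL}. The factor
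$1/(1-\sqrt{1-\gamma})$ below is obtained in \cite{XHH} by optimizing Young's
inequality. Lemma~\ref{lem:descent} is the usual descent estimate for inexact
gradients. Passing from such an estimate to function values by the
Polyak--\L{}ojasiewicz inequality is standard \cite{KNS}, also for local SGD
\cite{HM}, and the weights in our last telescoping sum are those of
\cite{SCJ}.

\subsection{Contributions}
Our contribution is an arrangement of these tools in which most steps of the
earlier proof are not needed.
\begin{enumerate}
\item \emph{One error variable.} We add a worker's compression memory to its
local progress and call the sum its \emph{backlog}. Under every schedule, the
master differs from the virtual sequence by exactly the average backlog.
Asynchrony then costs one more line, in place of Lemmas 9--12 of \cite{BDKD},
and the resulting bound is better by a factor of $H^2$.
\item \emph{One induction.} In the root-mean-square norm, the backlog obeys a
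linear inequality. The same inequality covers fixed and decaying learning
rates and also absorbs the drift of the local models. This replaces Lemmas
4--8 of \cite{BDKD}, with no free parameter to tune.
\item \emph{One descent inequality.} The strongly convex theorem follows from
the non-convex descent inequality, summed with different weights. We need no
recursion for the distance to the minimizer (Lemma 14 of \cite{BDKD}) and no
imported recursion lemma.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:operators} recalls compression operators.
Section~\ref{sec:sync} describes the algorithm, and states and proves the
synchronous results. Section~\ref{sec:async} does the same for asynchronous
updates. All convergence proofs are given in full in these sections. The
appendix contains two examples which show that our two clarifications of the
statements in \cite{BDKD} are necessary.

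\section{Compression Operators}\label{sec:operators}
The convergence theorems use a single property of the map applied to the
messages.
\begin{definition}[Compression operator \cite{SCJ}]\label{def:comp}
A possibly random map $\Comp:\R^d\to\R^d$ is a compression operator with
coefficient $\gamma\in(0,1]$ if
$\E\|\bx-\Comp(\bx)\|^2\le(1-\gamma)\|\bx\|^2$ for all $\bx\in\R^d$.
\end{definition}
Examples are the $\mathrm{Top}_k$ and $\mathrm{Rand}_k$ sparsifiers and their
quantized versions in \cite{BDKD}. For a random vector $\bv$, let
$\rms{\bv}:=(\E\|\bv\|^2)^{1/2}$. This is a norm. Each call to $\Comp$ uses
fresh randomness, so conditioning on $\bv$ gives
\begin{equation}\label{eq:contract}
\rms{\bv-\Comp(\bv)}\le\rho\,\rms{\bv},\qquad\rho:=\sqrt{1-\gamma}.
\end{equation}
We express our results through the constant that appears in
\cite[Theorem~1]{BDKD},
\[
\Gamma:=1+\frac{4(1-\gamma^2)}{\gamma^2}.
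\]
Since $2\Gamma\gamma^2-(4-2\gamma)=2(1-\gamma)(2+3\gamma)\ge0$, we have
\begin{equation}\label{eq:Gamma}
\frac1{(1-\rho)^2}=\frac{(1+\rho)^2}{\gamma^2}
\le\frac{2+2\rho^2}{\gamma^2}=\frac{4-2\gamma}{\gamma^2}\le2\Gamma .
\end{equation}

\section{Synchronous Operation}\label{sec:sync}
Worker $r\in[R]$ has a schedule $\I^{(r)}\subseteq\{0,\dots,T\}$ of
synchronization times. It contains $0$ and $T$, and its consecutive elements
differ by at most $H$.\footnote{Schedules are fixed in advance. Random
schedules that are independent of the samples and of the compression are
covered by conditioning on them.} The worker stores a local model
$\hx_t^{(r)}$, the last model $\by_t^{(r)}$ that it received, and a memory
$m_t^{(r)}$. The master stores $\bx_t$.

Algorithm~\ref{alg} is Algorithm~2 of \cite{BDKD}. The operation is
\emph{synchronous} if all the schedules coincide. In that case
$\by_t^{(r)}=\bx_t$, and we obtain Algorithm~1 of \cite{BDKD}. We use
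synchrony only once, at the end of the proof of Lemma~\ref{lem:deviation}.

\begin{algorithm}[h]
\caption{Qsparse-local-SGD \cite{BDKD}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\bx_0$. Set $\hx_0^{(r)}=\by_0^{(r)}=\bx_0$ and
$m_0^{(r)}=\mathbf 0$ for all $r\in[R]$.
\FOR{$t=0$ {\bfseries to} $T-1$}
\FOR{each worker $r$}
\STATE $\hx_{t+1/2}^{(r)}\leftarrow\hx_t^{(r)}-\eta_t\bp_t^{(r)}$, where
$\bp_t^{(r)}$ is a mini-batch gradient of $f^{(r)}$ at $\hx_t^{(r)}$
\IF{$t+1\in\I^{(r)}$}
\STATE $\bv\leftarrow m_t^{(r)}+\by_t^{(r)}-\hx_{t+1/2}^{(r)}$;\quad
send $g_t^{(r)}\leftarrow\Comp(\bv)$;\quad
$m_{t+1}^{(r)}\leftarrow\bv-g_t^{(r)}$
\ELSE
\STATE $g_t^{(r)}\leftarrow\mathbf 0$;\quad
$m_{t+1}^{(r)}\leftarrow m_t^{(r)}$;\quad
$\by_{t+1}^{(r)}\leftarrow\by_t^{(r)}$;\quad
$\hx_{t+1}^{(r)}\leftarrow\hx_{t+1/2}^{(r)}$
\ENDIF
\ENDFOR
\STATE The master sets $\bx_{t+1}\leftarrow\bx_t-\frac1R\sum_{r}g_t^{(r)}$.
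\STATE Each worker with $t+1\in\I^{(r)}$ sets
$\hx_{t+1}^{(r)}\leftarrow\bx_{t+1}$ and $\by_{t+1}^{(r)}\leftarrow\bx_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}\label{sec:assumptions}
Let $f^*:=\inf f>-\infty$. Throughout, we make the two assumptions of
\cite{BDKD}.
\begin{enumerate}
\item \textbf{Smoothness:} Each $\nabla f^{(r)}$ is $L$-Lipschitz. In
particular,\footnote{The list of assumptions in \cite{BDKD} displays only the
quadratic upper bound, but the proofs there explicitly take smoothness to
mean a Lipschitz gradient. The two notions agree for convex functions.
Appendix~\ref{app:smooth} shows that the upper bound alone does not suffice
in general.}
$f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
\item \textbf{Bounded second moment:} Given the past, $\bp_t^{(r)}$ is the
average of $b$ sample gradients, independent within and across workers. Each
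has mean $\nabla f^{(r)}(\hx_t^{(r)})$, second moment at most $G^2$, and
variance at most $\sigma_r^2$.
\end{enumerate}
Write $\E_t$ for the expectation given everything before step $t$, and put
$\bp_t:=\frac1R\sum_r\bp_t^{(r)}$ and
$\overline\bp_t:=\E_t\bp_t=\frac1R\sum_r\nabla f^{(r)}(\hx_t^{(r)})$. The
second assumption gives
\begin{equation}\label{eq:noise}
\rms{\bp_t^{(r)}}\le G,\qquad
\E_t\|\bp_t\|^2\le\|\overline\bp_t\|^2+A,\qquad\text{where }
A:=\frac{\sum_{r=1}^R\sigma_r^2}{bR^2}.
\end{equation}

\subsection{Error Compensation}\label{sec:error}
The \emph{backlog} of worker $r$ is
$\be_t^{(r)}:=m_t^{(r)}+\by_t^{(r)}-\hx_t^{(r)}$. In this variable, the
worker's update reads
\begin{equation}\label{eq:recursion}
\be_{t+1}^{(r)}=\be_t^{(r)}+\eta_t\bp_t^{(r)}-g_t^{(r)},\qquad
g_t^{(r)}=\begin{cases}
\Comp\big(\be_t^{(r)}+\eta_t\bp_t^{(r)}\big)&\text{if }t+1\in\I^{(r)},\\
\mathbf 0&\text{otherwise,}\end{cases}
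\end{equation}
with $\be_0^{(r)}=\mathbf 0$. So the backlog collects at most $H$ gradient
steps, shrinks by the factor $\rho$, and repeats. We consider two kinds of
learning rate, and define a constant for each:
\[
K:=\frac{HG}{1-\rho}\quad\text{if }\eta_t=\eta;\qquad\qquad
K:=\frac{2HG}{1-\rho}\quad\text{if }\eta_t=\frac{\xi}{a+t}
\text{ with }a\ge\frac{4H}{\gamma}.
\]
In both cases,
\begin{equation}\label{eq:key}
(\rho K+HG)\,\eta_\tau\le K\eta_t\qquad\text{whenever }\tau\le t\le\tau+H.
\end{equation}
For the fixed rate this is an equality. For the decaying rate,
$\rho K+HG=\frac{1+\rho}2K$ and
$\eta_t/\eta_\tau\ge1-\frac Ha\ge1-\frac\gamma4\ge\frac{1+\rho}2$, because
$\rho\le1-\frac\gamma2$.

\begin{lemma}[Bounded backlog]\label{lem:backlog}
For arbitrary schedules, $\rms{\be_t^{(r)}}\le K\eta_t$ for all $r$ and $t$.
If $t\in\I^{(r)}$, then $\rms{\be_t^{(r)}}\le\rho K\eta_t$.
\end{lemma}
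\begin{proof}
The claim holds at $t=0$. Suppose it holds at $\tau\in\I^{(r)}$, and let
$\tau'$ be the next element of $\I^{(r)}$. For $\tau<t\le\tau'$, put
$\bv:=\be_\tau^{(r)}+\sum_{s=\tau}^{t-1}\eta_s\bp_s^{(r)}$. By the triangle
inequality and \eqref{eq:key},
\[
\rms{\bv}\le(\rho K+HG)\eta_\tau\le K\eta_t.
\]
If $t<\tau'$, then $\be_t^{(r)}=\bv$. If $t=\tau'$, then
$\be_t^{(r)}=\bv-\Comp(\bv)$, and \eqref{eq:contract} supplies the factor
$\rho$.
\end{proof}

\subsection{Main Results}\label{sec:results}
The following theorems concern synchronous operation with any compression
operator of coefficient $\gamma$. They are numbered as in \cite{BDKD}. The
random output $\bz_T$ equals $\hx_t^{(r)}$ with probability proportional to
$\eta_t$, for $0\le t<T$ and $r\in[R]$.

\begin{theorem}[Non-convex objective, fixed learning rate]\label{thm:fixed}
If $\eta_t=\widehat C/\sqrt T\le1/L$, then
\[
\E\|\nabla f(\bz_T)\|^2\le
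\left(\frac{f(\bx_0)-f^*}{\widehat C}+\frac{\widehat CLA}{2}\right)
\frac4{\sqrt T}+8\Gamma\,\frac{\widehat C^2L^2G^2H^2}{T}.
\]
\end{theorem}

\begin{theorem}[Non-convex objective, decaying learning rate]\label{thm:decay}
Let $\eta_t=\xi/(a+t)$ with $a\ge\max\{4H/\gamma,\xi L\}$, and put
$P_T:=\frac14\sum_{t<T}\eta_t\ge\frac\xi4\ln\frac{T+a}{a}$. Then
\[
\E\|\nabla f(\bz_T)\|^2\le\frac{f(\bx_0)-f^*}{P_T}
+\frac{L\xi^2A}{2(a-1)P_T}+8\Gamma\,\frac{\xi^3L^2G^2H^2}{2(a-1)^2P_T}.
\]
\end{theorem}

\begin{theorem}[Strongly convex objective, decaying learning rate]
\label{thm:convex}
Suppose that $f$ is $\mu$-strongly convex with minimizer $\bx^*$. Let
$\eta_t=\frac{8}{\mu(a+t)}$ with $a\ge\max\{4H/\gamma,8L/\mu\}$. Put
$w_t:=(a+t)^2$, $S_T:=\sum_{t<T}w_t\ge T^3/3$, and
$\overline\bx_T:=\frac1{RS_T}\sum_{t<T}\sum_rw_t\hx_t^{(r)}$. Then
\[
\E f(\overline\bx_T)-f^*\le\frac{La^3}{5S_T}\|\bx_0-\bx^*\|^2
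+\frac{32LT(T+2a)}{5\mu^2S_T}A+\frac{128LT}{\mu^3S_T}\cdot11\Gamma LG^2H^2.
\]
\end{theorem}

\begin{remark}[Comparison with \cite{BDKD}]\label{rem:compare}
The original theorems allow a smaller range of learning rates:
$\eta_t\le\frac1{2L}$ in the first two, and $a>32L/\mu$ in the third. For
decaying rates they involve a constant
$C\ge\frac{4a\gamma(1-\gamma^2)}{a\gamma-4H}$, so that
\begin{equation}\label{eq:C}
\Gamma\le1+C/\gamma^2.
\end{equation}
Their first bound is ours with $A$ doubled. Their second is ours with $A$
doubled and $\Gamma$ replaced by $1+C/\gamma^2$. Their third has $\frac14$ and
$8$ in place of $\frac15$ and $\frac{32}5$, and in place of
$11\Gamma LG^2H^2$ it has
\[
B=4\left(\Big(\frac{3\mu}2+3L\Big)\frac{C}{\gamma^2}+3L\right)G^2H^2
\ \ge\ 12\Gamma LG^2H^2 .
\]
So each of our bounds implies the original one term by term.

The last $3L$ in $B$ is printed as $3L^2$ in \cite{BDKD}, although the
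estimates leading to it give $3L$. The printed version also follows from
Theorem~\ref{thm:convex} if $L\ge1$, or if $\gamma\le\frac12$ (then
$11\Gamma\le12(\Gamma-1)\le12C/\gamma^2$). It is false in general; see
Appendix~\ref{app:misprint}.
\end{remark}

\subsection{Proofs}\label{sec:proofs}
Let $\be_t:=\frac1R\sum_r\be_t^{(r)}$, and define the virtual sequence by
$\tx_t:=\bx_t-\be_t$. The master and the average backlog lose the same vector
$\frac1R\sum_rg_t^{(r)}$ at step $t$. Hence, for arbitrary schedules,
\begin{equation}\label{eq:virtual}
\tx_0=\bx_0,\qquad\tx_{t+1}=\tx_t-\eta_t\bp_t .
\end{equation}
We measure the distance of the workers from this sequence by
$\Delta_t:=\big(\frac1R\sum_r\E\|\hx_t^{(r)}-\tx_t\|^2\big)^{1/2}$.

\begin{lemma}[Distance to the virtual sequence]\label{lem:deviation}
Fix $t$, let $t_0:=\max\{t-H,0\}$, and let $\tau_r\in[t_0,t]$ be the last
element of $\I^{(r)}$ that is at most $t$. For arbitrary schedules,
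\begin{equation}\label{eq:deviation}
\Delta_t\le\max_r\rms{\be_{\tau_r}}+HG\eta_{t_0}.
\end{equation}
In synchronous operation, $\Delta_t\le K\eta_t$.
\end{lemma}
\begin{proof}
Worker $r$ held $\bx_{\tau_r}=\tx_{\tau_r}+\be_{\tau_r}$ at time $\tau_r$ and
has taken only local steps since. By \eqref{eq:virtual},
\[
\hx_t^{(r)}-\tx_t=\be_{\tau_r}
+\sum_{s=t_0}^{t-1}\eta_s\mathbf 1\{s\ge\tau_r\}\big(\bp_s-\bp_s^{(r)}\big).
\]
Apply the triangle inequality for the norm
$(\frac1R\sum_r\E\|\bv^{(r)}\|^2)^{1/2}$ on $R$-tuples of random vectors. The
term with index $s$ has norm at most $\eta_sG$, because
$\sum_r\|\bp_s-\bp_s^{(r)}\|^2\le\sum_r\|\bp_s^{(r)}\|^2$. This proves
\eqref{eq:deviation}. In synchronous operation $\tau_r$ lies in every
schedule, so $\rms{\be_{\tau_r}}\le\rho K\eta_{t_0}$ by
Lemma~\ref{lem:backlog}. Now \eqref{eq:key} gives $\Delta_t\le K\eta_t$.
\end{proof}

Next, put
\[
\Phi_t:=\E f(\tx_t)-f^*,\qquad U_t:=\E\|\nabla f(\tx_t)\|^2,\qquad
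V_t:=\frac1R\sum_r\E\|\nabla f(\hx_t^{(r)})\|^2 .
\]
These are finite, since $f$ is smooth and the iterates are square integrable.

\begin{lemma}[Descent]\label{lem:descent}
For arbitrary schedules, if $\eta_t\le1/L$, then
\begin{align}
\eta_tU_t&\le2(\Phi_t-\Phi_{t+1})+LA\eta_t^2+L^2\eta_t\Delta_t^2,
\label{eq:descent}\\
V_t&\le2U_t+2L^2\Delta_t^2.\label{eq:transfer}
\end{align}
\end{lemma}
\begin{proof}
Let $\bu:=\nabla f(\tx_t)$. By smoothness, \eqref{eq:virtual} and
\eqref{eq:noise}, and then by $L\eta_t\le1$,
\begin{align*}
2\big(\E_tf(\tx_{t+1})-f(\tx_t)\big)
&\le-2\eta_t\langle\bu,\overline\bp_t\rangle
+L\eta_t^2\big(\|\overline\bp_t\|^2+A\big)\\
&\le-\eta_t\|\bu\|^2+\eta_t\|\overline\bp_t-\bu\|^2+LA\eta_t^2 .
\end{align*}
The vector $\overline\bp_t-\bu$ is the average of
$\nabla f^{(r)}(\hx_t^{(r)})-\nabla f^{(r)}(\tx_t)$ over $r$, so
$\E\|\overline\bp_t-\bu\|^2\le L^2\Delta_t^2$. This gives \eqref{eq:descent}.
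For \eqref{eq:transfer}, square and average the inequality
$\|\nabla f(\hx_t^{(r)})\|\le\|\bu\|+L\|\hx_t^{(r)}-\tx_t\|$.
\end{proof}

In all three theorems we have $\eta_t\le1/L$ and, by
Lemma~\ref{lem:deviation}, $\Delta_t\le K\eta_t$. It remains to sum
\eqref{eq:descent}.

\subsubsection{Proof of Theorems \ref{thm:fixed} and \ref{thm:decay}}
Multiply \eqref{eq:transfer} by $\eta_t$, insert \eqref{eq:descent}, and sum
over $t<T$. Since $\Phi_T\ge0$,
\[
\E\|\nabla f(\bz_T)\|^2=\frac{\sum\eta_tV_t}{\sum\eta_t}
\le\frac{4\Phi_0+2LA\sum\eta_t^2+4L^2K^2\sum\eta_t^3}{\sum\eta_t}.
\]
For the fixed rate, \eqref{eq:Gamma} gives $K^2\le2\Gamma G^2H^2$, and this is
Theorem~\ref{thm:fixed}. For the decaying rate it gives
$K^2\le8\Gamma G^2H^2$. Comparison with integrals shows that
$\sum\eta_t^2\le\frac{\xi^2}{a-1}$ and
$\sum\eta_t^3\le\frac{\xi^3}{2(a-1)^2}$, and Theorem~\ref{thm:decay}
follows.\qed

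\subsubsection{Proof of Theorem \ref{thm:convex}}
Minimizing both sides of
$f(\by)\ge f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac\mu2\|\by-\bx\|^2$
over $\by$ gives the Polyak--\L{}ojasiewicz inequality
\begin{equation}\label{eq:PL}
f(\bx)-f^*\le\|\nabla f(\bx)\|^2/(2\mu).
\end{equation}
Write $n=a+t$. From $n^3\le(n-1)^3+3n^2$ and \eqref{eq:PL} we get
$2n^3\Phi_t\le2(n-1)^3\Phi_t+\frac3\mu w_tU_t$. Since
$n^3\eta_t=\frac8\mu w_t$, multiplying \eqref{eq:descent} by $n^3$ yields
\[
\frac5\mu w_tU_t\le2(n-1)^3\Phi_t-2n^3\Phi_{t+1}
+\frac{64LA}{\mu^2}\,n+\frac{512L^2K^2}{\mu^3}.
\]
The first two terms on the right telescope. As
$2\Phi_0\le L\|\bx_0-\bx^*\|^2$ and $\sum_{t<T}(a+t)\le T(T+2a)/2$,
\[
\frac5\mu\sum_{t<T}w_tU_t\le La^3\|\bx_0-\bx^*\|^2
+\frac{32LT(T+2a)}{\mu^2}A+\frac{512L^2K^2T}{\mu^3}.
\]
By convexity, \eqref{eq:PL} and \eqref{eq:transfer},
\[
S_T\big(\E f(\overline\bx_T)-f^*\big)\le\frac1{2\mu}\sum_{t<T}w_tV_t
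\le\frac1\mu\sum_{t<T}w_tU_t+\frac{64L^2K^2T}{\mu^3}.
\]
The last two displays prove the theorem, because $K^2\le8\Gamma G^2H^2$ and
$8\,(\frac{512}5+64)\le128\cdot11$.\qed

\section{Asynchronous Operation}\label{sec:async}
We now allow the schedules $\I^{(r)}$ to differ, each with gaps at most $H$.
As in \cite{BDKD}, the workers still take their local steps on a common
clock.

\subsection{Main Results}
\begin{theorem}[Arbitrary schedules]\label{thm:async}
Theorems \ref{thm:fixed}, \ref{thm:decay} and \ref{thm:convex} hold in
asynchronous operation, with $\Gamma$ replaced by $9\Gamma$.
\end{theorem}

This implies Theorems 4--6 of \cite{BDKD}. Their first two terms compare with
ours as in Remark~\ref{rem:compare}. For the last term, the table shows what
takes the place of the factor $8\Gamma$, $8\Gamma$ or $11\Gamma$ of
Section~\ref{sec:results}. We keep just one summand of each original
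coefficient and use \eqref{eq:C}.
\begin{center}
\begin{tabular}{llc}
\toprule
Result in \cite{BDKD}&Its coefficient is at least&Ours\\
\midrule
Theorem 4&$64(4-2\gamma)(8/\gamma^2-6)H^2\ge256\,\Gamma H^2$&$72\,\Gamma$\\
Theorem 5&$200(4-2\gamma)(1+C/\gamma^2)H^2\ge400\,\Gamma H^2$&$72\,\Gamma$\\
Theorem 6&$192(4-2\gamma)(1+C/\gamma^2)H^2\ge384\,\Gamma H^2$&$99\,\Gamma$\\
\bottomrule
\end{tabular}
\end{center}

\begin{corollary}\label{cor:rates}
Regard $L$, $\mu$, $G$ and $f(\bx_0)-f^*$ as constants. In both modes of
operation:
\begin{enumerate}
\item With $\widehat C=\sqrt{bR}/L$ and $T\ge bR$, the non-convex rate is
$\mathcal O(1/\sqrt{bRT})$ for
$H=\mathcal O\big(\gamma T^{1/4}/(bR)^{3/4}\big)$.
\item With $a=\max\{4H/\gamma,8L/\mu\}$, the strongly convex rate is
$\mathcal O(1/(bRT))$ for $H=\mathcal O\big(\gamma\sqrt{T/(bR)}\big)$.
\end{enumerate}
\end{corollary}
These are the limits on $H$ that \cite{BDKD} obtains for synchronous
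operation. The asynchronous limits there are their square roots.

\subsection{Proofs}
\begin{proof}[Proof of Theorem \ref{thm:async}]
In \eqref{eq:deviation}, use the first bound of Lemma~\ref{lem:backlog} in
place of the second:
\[
\Delta_t\le K\eta_{t_0}+HG\eta_{t_0}\le2K\eta_t+K\eta_t=3K\eta_t .
\]
Here we used $\eta_t/\eta_{t_0}\ge\frac{1+\rho}2\ge\frac12$ and
\eqref{eq:key}. The summations in Section~\ref{sec:proofs} now apply with
$3K$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
We have $\Gamma\le4/\gamma^2$, and we may take $\sigma_r\le G$, so that
$A\le G^2/(bR)$. The non-convex bound becomes
$\mathcal O\big(\frac1{\sqrt{bRT}}+\frac{bRH^2}{\gamma^2T}\big)$. With
$q:=\frac{H}{\gamma T}$, the strongly convex bound becomes
$\mathcal O\big(q^3+\frac{1+q}{bRT}+q^2\big)$. Substituting the limits on $H$
gives both claims.
\end{proof}

\begin{remark}
The extra $H^2$ in \cite{BDKD} comes from bounding the movement of the master
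over $H$ steps message by message, with each message of size
$\mathcal O(\eta HG/\gamma)$. By \eqref{eq:recursion}, the sum of all the
messages of a worker in such a window is already of that size. Our proof
never estimates an individual message.
\end{remark}

\section{Conclusion}
Compression, local computation and asynchrony all postpone the delivery of
gradient steps that have already been computed. Once the undelivered part is
treated as a single vector, inequality \eqref{eq:key} keeps the workers within
$\mathcal O(\eta_tHG/\gamma)$ of the virtual sequence, and one descent
inequality gives every convergence theorem of \cite{BDKD}. Like the original
analysis, ours relies on bounded second moments and does not cover momentum.

\appendix
\section{Omitted Details from Section \ref{sec:sync}}
The two examples below are not used in the proofs. Both have $d=1$, $R=2$,
$x_0=0$, exact gradients ($A=0$) and no compression ($\gamma=1$).

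\subsection{A Quadratic Upper Bound Is Not Enough}\label{app:smooth}
Let $T\ge4$ be even, let $\eta=1/\sqrt T$, and synchronize at the even times.
With $u:=\sqrt{x^2+\eta^2}$, put $f(x)=-\sin u$, $f^{(1)}(x)=f(x)+x$ and
$f^{(2)}(x)=f(x)-x$. Then $G=2$ is admissible, and
\[
f''(x)=\frac{x^2}{u^2}\,\sin u+\frac{\eta^2}{u^2}\cdot\frac{-\cos u}{u}\le1,
\]
since this is a convex combination of two numbers that are at most $1$. So
both local functions satisfy the quadratic upper bound with $L=1$. By
symmetry, the workers are at $0$ at even times and at $\mp\eta$ at odd times.
Thus $\E|f'(z_T)|^2=\frac14\cos^2(\sqrt2\,\eta)\to\frac14$ as $T\to\infty$.
The bound of \cite[Theorem~1]{BDKD} with $L=1$ would be at most
$4/\sqrt T+128/T$.

\subsection{The Misprint in the Strongly Convex Bound}\label{app:misprint}
For $\varepsilon>0$, let $f^{(1)}(x)=\varepsilon(x^2/2+x)$ and
$f^{(2)}(x)=\varepsilon(x^2-x)$. Then $\mu=\varepsilon$, $L=2\varepsilon$,
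$f(x)=\frac34\varepsilon x^2$ and $x^*=x_0$. Take $T=H=3$, the schedule
$\{0,3\}$, $a=65$ and $C=0$, as \cite[Theorem~3]{BDKD} permits. The numbers
$h_t:=\varepsilon\eta_t=8/(65+t)$ do not depend on $\varepsilon$, so neither
do the iterates. The workers stay in $[-1,0]$ and $[0,\frac12]$ respectively,
so $G=\varepsilon$ is admissible. Their averages at $t=0,1,2$ are $0$, $0$ and
$-h_0h_1/2$. Hence $f(\overline x_T)-f^*$ is a positive constant times
$\varepsilon$. With the printed value $B=12L^2G^2H^2$, the claimed bound is a
constant times $\varepsilon^2$, which fails for small $\varepsilon$.

\end{document}
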